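# Learning Virtual Threshold Gates within a Logarithmic Factor of the Optimal Mistake Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider threshold gates of total weight at most $W$ and margin 1 over a family of $v$ bounded variables. Winnow learns these gates with $O(W^2\log v)$ mistakes, and Maass and Warmuth showed how to run it when the variables are exponentially many geometric objects. For such variables, however, the bound can be far from optimal.

We give one deterministic algorithm that is nearly optimal for every family of variables. Given $W$, it makes $O(D\log(2vW))$ mistakes, where $D$ is the largest number of instances that the gates shatter. Every deterministic learner can be forced to make $D$ mistakes. The algorithm runs in polynomial time whenever the blocks of variables that agree on given instances can be listed and counted in polynomial time.

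Over the grid $\{1,\dots,n\}^d$ with $d$ fixed, we learn $j$-of-$k$ threshold functions of boxes with a number of mistakes nearly linear in $k$. We also learn depth-two threshold circuits of output weight $W$ with $O(W^{2-2/(d+1)}\log(nW))$ mistakes. Versions of the bound hold for noisy examples and, without the time bound, for infinite Boolean families of finite Littlestone dimension.

## 1 Introduction

We work in the mistake bound model [Lit88]. In each trial the learner sees an instance $x$, predicts its label $y\in\{-1,1\}$, and is then told the label. The learner has a family of variables $h_1,\dots,h_v$, which are functions of the instance bounded by 1. We assume that some weight vector $w$ satisfies
$$\sum_i |w_i|\le W\qquad\text{and}\qquad y\sum_i w_ih_i(x)\ge 1$$
in all trials. Suitable versions of Winnow then make $O(W^2\log v)$ mistakes [Lit88, Lit89].

Maass and Warmuth [MW95] used one "virtual" variable for each of exponentially many geometric objects. Variables that have agreed on all past mistakes have equal weights, so Winnow can be run on blocks of variables. Their targets were mostly disjunctions, for which Winnow has a better bound, and they proved matching lower bounds for boxes and unions of boxes. For other gates the method loses its optimality. For example, their bound for the majority of $k$ boxes in fixed dimension is $O(k^2\log n)$, although such a concept can be described by $O(k\log n)$ bits.

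Winnow's bound takes into account only the number of variables. Virtual variables are strongly dependent, and the simulation uses this dependence to save time. We show that the dependence can also be used to save mistakes, and that a single algorithm obtains nearly all of the possible savings.

Let $D(W)$ be the largest number of instances on which the gates of weight $W$ realize every labeling with margin 1. This is the $\gamma$-VC dimension of Alon, Gonen, Hazan and Moran [AGHM23], with $\gamma=1/W$. It is a lower bound on the mistakes of every deterministic learner for this class, whatever its running time. Our main result (Theorem 1) is an algorithm with mistake bound
$$O\big(D(W)\log(2vW)\big).$$
The constant is absolute, and the upper and lower bounds refer to the same $W$. The algorithm does not need to know $D(W)$. It accesses the variables only through their blocks, as the simulation of Winnow does.

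The table shows three consequences for the domain $\{1,\dots,n\}^d$, with $n,W\ge2$. The time per trial is polynomial in $W$ and $\log n$, and in the first row also in $d$.

| Variables | Winnow's bound | New bound |
|---|---|---|
| Axis-parallel halfspaces, $d$ variable | $O(W^2\log(dn))$ | $O(W\sqrt d\,\log(dW)\log(dnW))$ |
| Boxes, $d$ fixed | $O(W^2\log n)$ | $O(W(\log W)^{d-1/2}\log(nW))$ |
| All halfspaces, $d$ fixed | $O(W^2\log n)$ | $O(W^{2-2/(d+1)}\log(nW))$ |

For $d\ge2$ we know of no earlier polynomial-time algorithm for these classes whose bound is polylogarithmic in $n$ and subquadratic in $W$.

Besides Winnow, the classical way to learn a threshold gate is by cutting planes. Maass and Turán [MT94] showed that these give $O(v\log(vW))$ mistakes, which is useless for exponentially many variables. Our algorithm attains both classical bounds, as well as the smaller bounds that structured families allow.

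Bounds that adapt to the family were known for learners with unbounded time. The sequential fat-shattering dimension governs on-line learning of real-valued classes [RST15]. On a finite domain $X$, the halving of shattered sets in [AHHM21] gives $O(D(W)\log|X|)$ mistakes, but its direct implementation examines about $|X|^{D(W)}$ sets. Our bound is attained efficiently and does not depend on $|X|$.

The algorithm minimizes the sum of an entropic regularizer and a volumetric barrier. Both ingredients have a history. Entropy maximization subject to past examples is studied in [LW04]. The barrier descends from Vaidya's [Vai96], and is related to inscribed ellipsoids [TKE88] and to the regularized barrier of [LSW15]. The second-order Perceptron [CCG05] and confidence-weighted learning [DCP08] use similar matrices with a fixed Euclidean geometry. Describing the $\ell_1$ norm by adjustable quadratic forms is standard in kernel learning [MP05].

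Our contribution is a coupling of the two ingredients under which the quadratic form can follow the weights without any loss of potential. Every mistake then raises the potential by a constant. The restricted invertibility theorem [BT87, SS12] shows that the barrier can become large only if many of the past examples are shattered.

**Other learning models:** Our hypotheses are themselves gates of weight $O(W)$, so they can serve as equivalence queries. For independent random examples, da Cunha, Larsen and Zou [CLZ26] recently showed that boosting attains the sample size given by the $\gamma$-VC dimension, up to a constant factor in $\gamma$. Theorem 1 shows that the same parameter governs efficient learning against an adversary, at the price of one logarithm.

**Outline of the paper:** Section 2 introduces a spectral lower bound on $D(W)$. Section 3 describes and analyzes the algorithm. Section 4 derives the general theorems, including those for noise and for infinite families. Sections 5 and 6 contain the geometric applications. The time bound is proved in the appendix.

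## 2 Preliminaries

It costs nothing to let the variables be vectors. A *variable* is a function $h_i$ from the instance domain $X$ to the Euclidean unit ball of $\mathbf R^m$. All our geometric applications have $m=1$, while $v=1$ is the setting of the Perceptron. None of our main mistake bounds depends on $m$.

For $w=(w_1,\dots,w_v)$ with $w_i\in\mathbf R^m$, let $|w_i|$ be the Euclidean length and let $\|w\|=\sum_i|w_i|$. For a vector of nonnegative numbers, $\|\cdot\|$ likewise denotes the sum. Write $h(x)=(h_1(x),\dots,h_v(x))$ and $a_+=\max(a,0)$.

Throughout, $W\ge1$. A *gate of weight $W$* is a vector $w$ with $\|w\|\le W$. It is *consistent* with the example $(x,y)$ if $y\langle w,h(x)\rangle\ge1$. A set of instances is *shattered* if each of its labelings is consistent with some gate of weight $W$, and $D(W)$ is the largest size of a shattered set.

The analysis uses a smaller quantity. The *spectral dimension* $S(W)$ is the largest $s\ge0$ for which there are instances $x_1,\dots,x_s$ and a probability vector $q$ such that the matrix
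$$\Gamma_{jk}=\sum_i q_i\langle h_i(x_j),h_i(x_k)\rangle$$
satisfies $\Gamma\succeq (s/W^2)I$. The spectral dimension of a list of examples is defined in the same way, using only instances from the list.

**Lemma 1:**

*(a) $S(W)\le D(W)$.*

*(b) $S(W)\le\min(W^2,mv)$.*

*(c) $S(cW)<c^2(S(W)+1)$ for every $c\ge1$.*

**Proof:** (a) Given labels $y\in\{-1,1\}^s$, put $\alpha=\Gamma^{-1}y$ and $w_i=q_i\sum_j\alpha_jh_i(x_j)$. Then $\langle w,h(x_k)\rangle=y_k$ for all $k$. By Cauchy–Schwarz,
$$\|w\|^2\le\alpha^T\Gamma\alpha=y^T\Gamma^{-1}y\le W^2.$$

(b) The diagonal entries of $\Gamma$ are at most 1, and its rank is at most $mv$.

(c) If $s$ instances have $\Gamma\succeq (s/(cW)^2)I$, then any $\lfloor s/c^2\rfloor$ of them show that $S(W)\ge\lfloor s/c^2\rfloor$. ∎

Given a list of instances, two variables lie in the same *block* if they agree on all of them. The *block list* records the size of each block and the common values of its variables. When discussing time we assume that these values are rational and that $W$ is an integer.

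We use the restricted invertibility theorem of Bourgain and Tzafriri in the following form [SS12, Theorem 2 with $\epsilon=1/2$].

**Fact:** *Let $E$ be a matrix with $N$ columns of unit length and with spectral norm $\|E\|_2$. Then there is a set $J$ of at least $\lfloor N/(4\|E\|_2^2)\rfloor$ columns such that $|\sum_{j\in J}\alpha_jE_j|^2\ge\frac14\sum_{j\in J}\alpha_j^2$ for all real $\alpha_j$.*

## 3 The Volumetric Winnow algorithm

The algorithm has two parameters: the weight $W$ and an integer $r\ge1$, which is meant to exceed $S(W)$. Put
$$B=40r,\qquad \omega=B/v .$$
It stores the examples $(x_1,y_1),\dots,(x_t,y_t)$ on which it has made mistakes. Define
$$z_j=\frac WB\,y_jh(x_j),\qquad Q_t=\{w:\ \|w\|\le B,\ \langle w,z_j\rangle\ge1\text{ for all }j\le t\}.$$
Thus $w\in Q_t$ exactly when $(W/B)w$ is a gate of weight $W$ consistent with the stored examples.

Besides its weight $w_i$, each variable has a *scale* $p_i$, which controls how easily the weight can move. The scales will always satisfy $p_i\ge\omega$ and $\|p\|\le9B$.

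**The regularizer.** For $a\in\mathbf R^m$ and a number $p\ge\omega$, write $\bar p=\max(p,|a|)$ and let
$$f(a,p)=|a|\ln\frac{\bar p}{\omega}+\frac{|a|^2}{2\bar p}-\frac{\bar p-\omega}{2}.$$
For $|a|\ge p$ this is the entropy term $|a|\ln(|a|/\omega)+\omega/2$. For smaller $|a|$ it is the quadratic continuation of that term.

As a function of $|a|$, it has the continuous derivative $\ln(\bar p/\omega)+|a|/\bar p$ and the second derivative $1/\bar p$. This gives (3.1) and (3.2) below, and differentiation in $p$ gives (3.3).

(3.1) For each $R\ge p$, the function $f(a,p)-|a|^2/(2R)$ is convex on the ball $|a|\le R$.

(3.2) Replacing $p$ by $\max(p,|a|)$ changes neither the value nor the directional derivatives of $f(\cdot,p)$ at the point $a$.

(3.3) $\partial f/\partial p=-\frac12(1-|a|/p)_+^2$. In particular, $f$ is concave in $p$.

For vectors put $F(w,p)=\sum_if(w_i,p_i)$.

**The barrier.** Let $P$ be the diagonal matrix that multiplies the $i$th component by $p_i$. Put $\zeta_j=P^{1/2}z_j$, and let $K$ be the Gram matrix of the $\zeta_j$. For $\mu\in[0,\infty)^t$ define
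$$A=I+\sum_j\mu_j\zeta_j\zeta_j^T,\qquad L(\mu,p)=\ln\det A=\ln\det\big(I+\operatorname{diag}(\mu)K\big),$$
$$\sigma_j^2=\zeta_j^TA^{-1}\zeta_j=\frac{\partial L}{\partial\mu_j},\qquad \tau_j=\mu_j\sigma_j^2\in[0,1).$$
We need three properties.

(3.4) $L$ is nondecreasing in every $\mu_j$ and every $p_i$. It is concave in $\mu$ for fixed $p$, and concave in $p$ for fixed $\mu$. Also $L(2\mu,p/2)=L(\mu,p)$.

(3.5) The function $\theta\mapsto L((\mu_je^{\theta_j})_j,p)$ is convex, and its gradient at $\theta=0$ is $\tau$.

(3.6) Adding a vector $z$ with coefficient $\nu$ increases $L$ by $\ln(1+\nu\sigma^2)$, where $\sigma$ satisfies, for all $\Delta$,
$$\langle\Delta,z\rangle^2\le\sigma^2\Big(\sum_i\frac{|\Delta_i|^2}{p_i}+\sum_j\mu_j\langle\Delta,z_j\rangle^2\Big).$$

Property (3.4) holds because $\ln\det$ is monotone and concave on positive definite matrices, $A$ is affine in $\mu$, and $K$ is linear in $p$. For (3.5), expand the determinant as $\sum_J\det(K_{JJ})\prod_{j\in J}\mu_j$ and note that the coefficients are nonnegative. Property (3.6) follows from the rank-one determinant formula with $\sigma^2=z^T(P^{-1}+\sum_j\mu_jz_jz_j^T)^{-1}z$, and from Cauchy–Schwarz.

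**The potential.** For $w\in Q_t$ and $\lambda\in[0,\infty)^t$ let
$$G_t(w,\lambda,p)=F(w,p)+L(\mu,p)-\|\lambda\|,\qquad\text{where }\ \mu_j=\frac{\lambda_j}{\langle w,z_j\rangle^2}.$$
Since $-2\ln\langle w,z_j\rangle$ is convex, (3.1), (3.4) and (3.5) show that $G_t$ is strongly convex in $w$. It is concave in $\lambda$ and, separately, in $p$. We never need to maximize over $\lambda$ and $p$ jointly.

We have $\partial G_t/\partial\lambda_j=\sigma_j^2/\langle w,z_j\rangle^2-1$. This is negative when $\lambda_j\ge1$, because $\tau_j<1$. Hence maximization over $\lambda$ may be restricted to $[0,1]^t$. Moreover:

(3.7) If $\lambda$ maximizes $G_t(w,\cdot,p)$, then $\tau_j=\lambda_j$ for all $j$, and $\sigma_j=\langle w,z_j\rangle\ge1$ whenever $\lambda_j>0$.

If $Q_t$ is nonempty, the minimax theorem gives a saddle point in $(w,\lambda)$. Its value is our potential:
$$\Psi=\min_{w\in Q_t}\max_{\lambda\ge0}G_t(w,\lambda,p)=\max_{\lambda\ge0}\min_{w\in Q_t}G_t(w,\lambda,p).$$

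**The algorithm.** Start with $t=0$ and all $p_i=\omega$, so that $\Psi=0$.

1. *Solve.* If $Q_t$ is empty, give up. Otherwise compute a saddle point $(w,\lambda)$. Give up if $\|\lambda\|>B/5$ or $\Psi>B\ln(20vW)$.
2. *Shrink.* If $\|p\|>8B$, replace every $p_i$ by $(p_i+\omega)/2$ and go to 1.
3. *Raise.* If $|w_i|>2p_i$ for some $i$, replace every $p_i$ by $\max(p_i,|w_i|)$ and go to 1.
4. *Predict.* Predict $+1$ if $\langle w,h(x)\rangle>0$ and $-1$ otherwise, until a mistake occurs. Store that example as number $t+1$.
5. *Update.* If $Q_{t+1}$ is empty, give up. Otherwise put $\lambda'=(\lambda,1/100)$. Among all $p'\ge p$ with $\|p'\|\le9B$, find one that maximizes
$$\min_{w'\in Q_{t+1}}G_{t+1}(w',\lambda',p').$$
Replace $p$ by $p'$ and $t$ by $t+1$, and go to 1.

All steps preserve the conditions $p_i\ge\omega$ and $\|p\|\le9B$. We first show that the potential stays small when $r$ is large enough.

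**Lemma 2:** *Suppose that the stored examples are consistent with a gate of weight $W$ and have spectral dimension less than $r$. Then the algorithm does not give up.*

**Proof:** We claim that for every $\mu\ge0$ and every vector of scales with $\|p\|\le9B$,
$$\sum_{j:\ \sigma_j^2\ge9/10}\tau_j\ \le\ 4r. \tag{3.8}$$
For the indices in this sum, let $e_j=A^{-1/2}\zeta_j/\sigma_j$. These are unit vectors, and
$$\sum_j\tau_je_je_j^T\preceq I-A^{-1}\preceq I.$$

Suppose that (3.8) fails. Choose an integer $N$ with $\sum_j\lfloor N\tau_j\rfloor\ge4rN$. The matrix whose columns are $\lfloor N\tau_j\rfloor$ copies of each $e_j$ has squared spectral norm at most $N$. The Fact selects $r$ of its columns. They are linearly independent, so they come from a set $J$ of $r$ distinct indices. Since $A\succeq I$,
$$\Big|\sum_{j\in J}\alpha_j\zeta_j\Big|^2\ge\Big|\sum_{j\in J}\alpha_j\sigma_je_j\Big|^2\ge\frac9{40}\sum_{j\in J}\alpha_j^2 .$$
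Form $\Gamma$ on these $r$ instances with $q=p/\|p\|$. Then $K_{jk}=(W/B)^2\|p\|\,y_jy_k\Gamma_{jk}$, and therefore
$$\Gamma\succeq\frac9{40}\cdot\frac{B^2}{9BW^2}\,I=\frac r{W^2}\,I.$$
This contradicts the assumption and proves (3.8).

The set $Q_t$ is nonempty by assumption. Take the saddle point $(w,\lambda)$ of step 1. By (3.7) and (3.8),
$$\|\lambda\|=\sum_j\tau_j\le4r=B/10.$$

It remains to bound $\Psi$. The eigenvalues $\beta$ of $A-I$ satisfy $\sum\beta/(1+\beta)=\sum_j\tau_j\le B/10$. Since $\mu_j\le\lambda_j$, each of them is at most
$$\sum_j\mu_j|\zeta_j|^2\le\frac B{10}\cdot9B\cdot\frac{W^2}{B^2}\le W^2.$$
The inequality $\ln(1+\beta)\le\frac\beta{1+\beta}(1+\ln(1+\beta))$ now gives $L\le\frac B{10}(1+\ln(1+W^2))$.

Finally, $\max(p_i,|w_i|)\le9B$ implies $F(w,p)\le B\ln(9v)+B/2$. Adding the two bounds, we get
$$\Psi\le B(2.9+\ln v+\ln W)<B\ln(20vW).\qquad∎$$

**Lemma 3:** *A raise step does not decrease $\Psi$. A shrink step increases $\Psi$ by at least $B/2$.*

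**Proof:** Let $(w,\lambda)$ be the saddle point before the step, and let $\tilde p$ be the new scales.

For a raise step, first replace $p$ by $\tilde p$ in the term $F$ only. The resulting function of the weights is convex. By (3.2) it has the same value and directional derivatives at $w$ as $G_t(\cdot,\lambda,p)$. Hence its minimum on $Q_t$ is still $\Psi$. Replacing $p$ by $\tilde p$ in $L$ as well can only increase the function.

For a shrink step, (3.3) and the inequality $(1-x)_+^2\ge1-2x$ give
$$f(a,\tilde p_i)-f(a,p_i)\ge\int_{\tilde p_i}^{p_i}\Big(\frac12-\frac{|a|}x\Big)dx\ge\frac{p_i-\omega}4-|a|\ln2 .$$
Since $\tilde p\ge p/2$, (3.4) gives $L(2\mu,\tilde p)\ge L(\mu,p)$. The test in step 1 ensures that $\|\lambda\|\le B/5$. So for every $u\in Q_t$,
$$G_t(u,2\lambda,\tilde p)-G_t(u,\lambda,p)\ge\frac{7B}4-B\ln2-\frac B5\ge\frac B2 .\qquad∎$$

The next lemma is the heart of the analysis. After a mistake, a feasible weight vector is either far from the old one, which increases the old objective, or close to the new constraint, which increases the barrier.

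**Lemma 4:** *An update step that does not give up increases $\Psi$ by at least $1/105$.*

**Proof:** Let $(w,\lambda,p)$ be the state at the time of the mistake. Let $\mu$, $\tau$ and $\Psi$ refer to this state, and write $z=z_{t+1}$. We know that
$$\langle w,z\rangle\le0,\qquad |w_i|\le2p_i,\qquad\|p\|\le8B,\qquad\tau=\lambda .$$

By the minimax theorem in $(w',p')$, it suffices to find for each $w'\in Q_{t+1}$ an admissible $p'$ with $G_{t+1}(w',\lambda',p')\ge\Psi+1/105$. Fix $w'$ and take
$$p'_i=\max(p_i,|w'_i|).$$
This is admissible because $\|w'\|\le B$. Put
$$\Delta=w'-w,\qquad\rho_j=\frac{\langle\Delta,z_j\rangle}{\langle w,z_j\rangle}>-1,\qquad b_j=\max\Big(1+\rho_j,\frac14\Big),$$
$$H=\sum_i\frac{|\Delta_i|^2}{p'_i}+\sum_{j\le t}\frac{\lambda_j\rho_j^2}{b_j^2}.$$
Note that $H>0$, since $\Delta\ne0$.

We first bound the regularizer. The point $w$ minimizes $G_t(\cdot,\lambda,p)$ on $Q_t$, and $w'\in Q_t$. The derivative of the barrier at $w$ in direction $\Delta$ is $-2\sum_j\lambda_j\rho_j$. So the derivative of $F(\cdot,p)$ in that direction is at least $2\sum_j\lambda_j\rho_j$. Using (3.2), and then (3.1) with $R=2p'_i$, we obtain
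$$F(w',p')=F(w',p)\ge F(w,p)+2\sum_j\lambda_j\rho_j+\sum_i\frac{|\Delta_i|^2}{4p'_i}. \tag{3.9}$$

Next we bound the barrier term $L'$ of $G_{t+1}(w',\lambda',p')$. In it the old examples have coefficients $\mu_j/(1+\rho_j)^2$. By monotonicity we may lower these to $\hat\mu_j=\mu_j/b_j^2$. By (3.4) and (3.5),
$$L(\hat\mu,p')\ge L(\hat\mu,p)\ge L(\mu,p)-2\sum_j\lambda_j\ln b_j .$$
The new example has coefficient $\nu=1/(100\langle w',z\rangle^2)$, and $0<\langle w',z\rangle\le\langle\Delta,z\rangle$. Applying (3.6) at $(\hat\mu,p')$ gives $\langle\Delta,z\rangle^2\le\sigma^2H$, and hence $\nu\sigma^2\ge1/(100H)$. Therefore
$$L'\ge L(\mu,p)-2\sum_j\lambda_j\ln b_j+\ln\Big(1+\frac1{100H}\Big). \tag{3.10}$$

To combine the two bounds we use, for $\rho>-1$ and $b=\max(1+\rho,1/4)$, the inequality
$$2(\rho-\ln b)\ge\frac{\rho^2}{25b^2}.$$
For $\rho\ge0$, Taylor's theorem shows that the left side is at least $\rho^2/b^2$. For $-3/4\le\rho<0$ it is at least $\rho^2\ge\rho^2/(16b^2)$. For $\rho<-3/4$ it is at least $2(\ln4-1)>16/25$, while the right side is at most $16/25$.

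Adding (3.9) and (3.10), we conclude that
$$G_{t+1}(w',\lambda',p')-\Psi\ \ge\ \frac H{25}+\ln\Big(1+\frac1{100H}\Big)-\frac1{100}.$$
If $H\ge1/2$, the right side is at least $1/100$. If $H\le1/2$, it is at least $\ln(1.02)-0.01>1/105$. ∎

**Lemma 5:** *On any sequence of examples, one run of the algorithm makes at most $1+4200\,r\ln(20vW)$ mistakes. It takes finitely many steps between predictions.*

**Proof:** By Lemmas 3 and 4, we have $\Psi\ge t/105$ after $t$ updates. The algorithm predicts only while $\Psi\le40r\ln(20vW)$, which gives the mistake bound.

The same ceiling bounds the number of shrink steps. Each raise step more than doubles some scale, and the scales lie in $[\omega,9B]$. So only finitely many raise steps can occur in a row. ∎

These lemmas involve only the values of the variables on the stored examples. They remain valid if the value of a variable is allowed to depend on earlier trials.

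## 4 Efficient On-line Learning over Arbitrary Families of Variables

**Theorem 1:** *There is a deterministic on-line algorithm with the following property. For any family of $v$ variables and any given $W\ge1$, it makes*
$$O\big(D(W)\log(2vW)\big)$$
*mistakes on every sequence of examples consistent with a gate of weight $W$. The bound also holds with $S(W)+1$ in place of $D(W)$, and the hypotheses are gates of weight $O(W)$.*

*The time per trial is polynomial in the mistake bound and in the time needed to compute the block list for the stored instances together with the current one.*

Before the proof we discuss how sharp this is. An adversary can present a shattered set and contradict every prediction. So every deterministic learner can be forced to make $D(W)$ mistakes. Random labels force $D(W)/2$ expected mistakes from a randomized learner.

Neither part of the logarithm can be removed.

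- Let the variables be the $n$ threshold functions on $\{1,\dots,n\}$, with values $\pm1$. Under an alternating labeling of any set of points, $|\sum_x y_xh_i(x)|\le2$ for every $i$. Hence $D(W)\le2W$. But a union of $k$ intervals is a gate of weight $2k+1$, and binary search forces $\Omega(k\log(n/k))$ mistakes for such unions. So a factor $\log v$ is needed.
- Let the variables be $1$ and $x$, on $X=[0,1]$. Then $D(W)\le2$. Every threshold function on a grid of spacing $1/n$ is a gate of weight $O(n)$, so $\Omega(\log W)$ mistakes can be forced.

For $m=1$, Lemma 1(b) shows that the algorithm makes $O(\min(W^2,v)\log(2vW))$ mistakes. This is both $O(W^2\log(2v))$ and $O(v\log(2vW))$, so it includes the bounds of Winnow and of cutting planes.

**Proof of Theorem 1:** Run Volumetric Winnow with $r=1,2,4,\dots$, starting afresh whenever a run gives up. By Lemma 2, a run with $r>S(W)$ never gives up. The values of $r$ that are used therefore sum to $O(S(W)+1)$, and Lemma 5 gives $O((S(W)+1)\log(2vW))$ mistakes.

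If there is any consistent example, then $D(W)\ge1$, because the gates are closed under negation. So $S(W)+1\le2D(W)$ by Lemma 1(a). The hypothesis is the gate $(W/B)w$. The time bound is proved in the appendix. ∎

We next allow noise. The *deficit* of a gate $u$ on a sequence of examples is the sum of $(1-y\langle u,h(x)\rangle)_+$ over the sequence.

**Theorem 2:** *Given $W$, a deterministic algorithm makes*
$$O\big((D(W)+z+1)\log(vW(z+2))\big)$$
*mistakes on every sequence on which some gate of weight $W$ has deficit at most $z$. It need not know $z$, and its time per trial is as in Theorem 1.*

**Proof:** We use the familiar device of giving each mistake a private variable. The algorithm makes one run for each guess $Z=1,2,4,\dots$, moving on when a run gives up.

In the run for $Z$, add $N$ variables. The $j$th has value $a=Z/W$ in the trials preceded by exactly $j-1$ mistakes of this run, and value 0 otherwise. (If $m>1$, use the first coordinate.) We allow weight $2W$ over the enlarged family. To keep the variables in the unit ball, divide all of them by $1+a$ and use the weight parameter $2W(1+a)=2(W+Z)$. This rescaling affects neither consistency nor spectral dimension, so we ignore it below.

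Take $r=8Z$ and $N=\lceil CZ\ln(2vWZ)\rceil$. For a sufficiently large absolute constant $C$, Lemma 5 shows that the run makes fewer than $N$ mistakes.

We show that a run with $Z\ge\max(z,S(W)+1)$ never gives up. The deficits on the stored examples can be repaired by private weights of total size at most $z/a\le W$. So these examples are consistent with a gate of weight $2W$.

Now suppose that $s\ge8Z$ stored examples have
$$\Gamma_0+a^2\operatorname{diag}(q_j)\succeq\frac s{4W^2}I,$$
where $\Gamma_0$ is the contribution of the original variables and the $q_j$ belong to the private ones. At least $s/2$ of these examples have $q_j\le2/s$. On them,
$$\Gamma_0\succeq\Big(\frac s{4W^2}-\frac{2Z^2}{sW^2}\Big)I\succeq\frac s{8W^2}I\succeq\frac Z{W^2}I .$$
Rescaling the probabilities of the original variables to sum to 1 only increases $\Gamma_0$. Any $Z$ of these examples then show that $S(W)\ge Z$, a contradiction. Thus Lemma 2 applies.

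Summing the mistakes over the guesses, and using Lemma 1(a) and (b), gives the bound. ∎

If time is not an issue, the number of variables can be infinite. In that case gates, and the vectors $q$ in the definition of $S(W)$, are taken to have finite support. Recall that the Littlestone dimension of a Boolean family is the optimal mistake bound for learning a single member of it [Lit88].

**Theorem 3:** *Let $\mathcal H$ be any family of $\{-1,1\}$-valued variables with finite Littlestone dimension $\ell\ge1$. The gates of weight $W$ over $\mathcal H$ can be learned, not necessarily efficiently, with $O(\ell\,D(W)\log(2W))$ mistakes. Every deterministic learner can be forced to make $\max(\ell,D(W))$ mistakes.*

**Proof:** The lower bound holds because each variable is itself a gate of weight 1. For the upper bound we use the experts of Ben-David, Pál and Shalev-Shwartz [BPS09] as virtual variables, taking care that they remain consistent with $\mathcal H$.

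Fix an integer $M\ge\ell$. There is one expert for each $I\subseteq\{1,\dots,M\}$ with $|I|\le\ell$, so $v\le(eM/\ell)^\ell$. Each expert keeps a nonempty set $V\subseteq\mathcal H$, initially $\mathcal H$. Consider a trial with instance $x$ that is preceded by $j-1$ mistakes.

- If all members of $V$ agree on $x$, the expert outputs their common value.
- Otherwise let $b$ maximize the Littlestone dimension of $\{h\in V:h(x)=b\}$, with ties broken in favor of $+1$. The expert outputs $b$ if $j\notin I$, and $-b$ if $j\in I$.

If the learner errs in this trial, the expert deletes from $V$ the members that disagree with its output.

On the first $M$ stored examples, every expert agrees with some member of $\mathcal H$. Conversely, every $h\in\mathcal H$ agrees with some expert. Indeed, each choice of $-b$ lowers the Littlestone dimension of $V$, so following $h$ requires at most $\ell$ such choices. Hence the stored examples are consistent with a gate of weight $W$ over the experts, and their spectral dimension is at most $S(W)$.

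Run Volumetric Winnow with $r=S(W)+1\le2W^2$. By Lemma 2 it does not give up. If it makes $M$ mistakes, Lemma 5 gives
$$M\le1+4200\,r\big(\ln(20W)+\ell\ln(eM/\ell)\big).$$
This is false for $M=\lceil Cr\ell\ln(2W)\rceil$ when $C$ is a sufficiently large absolute constant. ∎

## 5 Geometric Gates When Dimension is Variable

To apply Theorem 1 we need a bound on $D(W)$ and a way to compute the blocks. For the first we use an observation of [AGHM23]. Let $m=1$, and suppose that every set of $s$ instances has a labeling $y$ with $|\sum_xy_xh_i(x)|\le\delta(s)$ for all $i$. In other words, the discrepancy is at most $\delta(s)$. If such a set is shattered, a gate consistent with this labeling gives
$$s\le\sum_xy_x\langle w,h(x)\rangle\le W\delta(s). \tag{5.1}$$

From now on $X=\{1,\dots,n\}^d$ with $n\ge2$. A *decision stump* is the $\pm1$-valued indicator of a halfspace $x_i\ge c$, where $1\le i\le d$ and $1\le c\le n$.

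**Theorem 4:** *Gates of weight $W$ over the decision stumps can be learned with*
$$O\big(W\sqrt d\,\log(2dW)\log(dnW)\big)$$
*mistakes, in time polynomial in $W$, $d$ and $\log n$ per trial.*

**Proof:** The intervals of $d$ permutations of $s$ points have discrepancy $O(\sqrt d\log(2s))$ [SST01]. By (5.1), $D(W)=O(W\sqrt d\log(2dW))$, as noted in [CLZ26]. There are $dn$ variables. Any $t$ instances cut the thresholds of each coordinate into at most $t+1$ intervals, so sorting gives the block list. Now apply Theorem 1. ∎

For $d\le W^2$ and large enough $n$, one has $D(W)=\Omega(W\sqrt d)$ [CLZ26]. In this range the factor $W\sqrt d$ is therefore necessary.

## 6 Geometric Gates When Dimension is Fixed

In this section the constants and the degrees of the polynomials depend on $d$. A *$j$-of-$k$ function of boxes* is given by $k$ axis-parallel boxes, and is positive on the points that lie in at least $j$ of them. The bound of [MW95] for this class is $O(j^2+jkd\log n)$.

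**Theorem 5:** *Let $d\ge2$ be fixed. Gates of weight $W$ over the indicator functions of boxes can be learned with*
$$O\big(W(\log 2W)^{d-1/2}\log(nW)\big)$$
*mistakes, in time polynomial in $W$ and $\log n$ per trial.*

*In particular, for $1\le j\le k\le n$, the $j$-of-$k$ functions of boxes can be learned with $O(k(\log 2k)^{d-1/2}\log n)$ mistakes, in time polynomial in $k$ and $\log n$ per trial. If $j\le k/2+1$ and $n\ge4k$, every deterministic learner for this class can be forced to make $\Omega(k\log(n/k))$ mistakes.*

**Proof:** As in [MW95], use one variable for each of the $n^{2d}$ choices of box boundaries. Any $t$ instances cut each of the $2d$ parameter axes into at most $t+1$ intervals. The variables in a product of such intervals agree on all $t$ instances, and their number is a product of lengths. This gives the block list in polynomial time.

Boxes have discrepancy $O((\log 2s)^{d-1/2})$ on any $s$ points [Nik17]. So (5.1) gives $D(W)=O(W(\log2W)^{d-1/2})$, as in [CLZ26], and Theorem 1 applies.

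A $j$-of-$k$ function of boxes $R_1,\dots,R_k$ is computed with margin 1 by
$$2\sum_{i=1}^k\mathbf 1_{R_i}-(2j-1)\mathbf 1_X .$$
Since $X$ is itself a box, this is a gate of weight $4k$.

For the lower bound, let $j-1$ of the boxes equal $X$. The others can form any union of $k'=\lceil k/2\rceil$ intervals in the first coordinate. The adversary conducts $2k'$ binary searches for the endpoints, in disjoint ranges of length $\lfloor n/(2k')\rfloor$. ∎

Theorem 2 applies here as well. If the labels become correct after changing a total of $z$ of the membership bits $\mathbf 1_{R_i}(x)$, then the gate above has deficit at most $2z$.

Finally we consider depth-two threshold circuits with $d$ inputs. Networks of this kind were learned with virtual multiplicative weights in [AKMW96]. The hidden gates may be arbitrary halfspaces, and there may be any number of them.

**Theorem 6:** *Let $d\ge2$ be fixed. Gates of weight $W$ over the $\pm1$-valued indicators of all halfspaces can be learned with*
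$$O\big(W^{2-2/(d+1)}\log(nW)\big)$$
*mistakes, in time polynomial in $W$ and $\log n$ per trial.*

**Proof:** By Cramer's rule, every halfspace agrees on $X$ with one of the form $\langle a,x\rangle\ge b$, where $a$ and $b$ have integer entries of absolute value $n^{O(1)}$. Use one variable for each such pair $(a,b)$, so that $\log v=O(\log n)$.

Any $t$ instances determine $O((t+1)^d)$ blocks. Each is the set of integer points of a rational polytope of dimension at most $d+1$. We split the blocks one instance at a time and count their points by Barvinok's algorithm, which takes polynomial time in fixed dimension [Bar94].

Halfspaces have discrepancy $O(s^{1/2-1/(2d)})$ on any $s$ points [Mat95]. So (5.1) gives $D(W)=O(W^{2d/(d+1)})$, as in [AGHM23]. Now apply Theorem 1. ∎

## 7 Conclusions

For gates of a given weight, the optimal mistake bound is within a factor $O(\log(2vW))$ of the shattering dimension. Access to the blocks suffices to attain this bound efficiently. A bound on the discrepancy of a family of virtual variables therefore translates directly into a mistake bound.

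Several questions remain. Our updates solve convex programs and are much slower than Winnow's, so a version with a few matrix operations per mistake would be valuable. In Theorem 2 each unit of deficit costs a logarithmic number of mistakes, and we do not know whether this can be made constant. Finally, our optimality statement compares against all gates of weight $W$. It does not show how to exploit a target that has few nonzero weights of exponential size.

## Appendix: The time bound for Theorems 1 and 2

Here "polynomial" means polynomial in the mistake bound and the length of the block list. In particular $r$, $t$, $m$, $\log v$ and $\log W$ are polynomial.

**Virtual weights.** We show by induction that $p$ and $w$ can be kept constant on blocks. If $p$ is constant on blocks, then $G_t(\cdot,\lambda,p)$ and $Q_t$ are invariant under permutations within blocks. The minimizer is unique, so it is constant on blocks. Shrink and raise steps therefore preserve the property.

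In an update step the blocks are first refined by the new instance. The objective is concave in $p'$ and invariant under permutations within the new blocks. Averaging thus gives a maximizer that is constant on these blocks.

Each program therefore needs one weight and one scale per block. The functions $F$ and $K$ are sums over blocks, weighted by the block sizes, and $L$ is the logarithm of a $t\times t$ determinant. A prediction is a similar sum over the blocks refined by the current instance.

**The number of steps.** By Lemma 3, a run has $O(\log(2vW))$ shrink steps. With $b$ blocks, there are at most $b\log_2(9v)$ raise steps in a row. Hence polynomially many programs are solved per mistake.

**Interior points.** We call the algorithm with $4W$ and $16r$ in place of $W$ and $r$. By Lemma 1(c), $S(W)<r$ implies $S(4W)<16r$, so only the constants change.

A consistent gate of the original weight, averaged within blocks, now gives a point with $\|w\|\le B/2$ and all $\langle w,z_j\rangle\ge2$. If such a point exists, the ellipsoid method [GLS88] finds one with $\|w\|\le3B/4$ and all $\langle w,z_j\rangle\ge3/2$. If the search fails, the run gives up. Otherwise we know a ball of radius $2^{-\mathrm{poly}}$ inside $Q_t$, in block coordinates.

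**Precision.** On the region
$$w\in Q_t,\qquad\lambda\in[0,2]^t,\qquad\omega\le p_i\le9B,$$
the function $G_t$ has Lipschitz constant $2^{\mathrm{poly}}$ and is $2^{-\mathrm{poly}}$-strongly convex in $w$. The first and second derivatives of the barrier are bounded by $2^{\mathrm{poly}}$, because $A\succeq I$ and $\langle w,z_j\rangle\ge1$. Two nested applications of the ellipsoid method therefore solve the max–min problems of steps 1 and 5 to accuracy $\epsilon$, in time polynomial also in $\log(1/\epsilon)$.

It remains to check that approximate solutions suffice. Below, $\delta$ denotes quantities bounded by $2^{\mathrm{poly}}\sqrt\epsilon$. Let $(w,\lambda)$ be the pair computed in step 1. Let $\hat w$ be the exact minimizer of $G_t(\cdot,\lambda,p)$, and let $w^*$ be the weight vector of an exact saddle point. Then
$$\Psi-\epsilon\le G_t(\hat w,\lambda,p)\le G_t(w^*,\lambda,p)\le\Psi .$$
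By strong convexity, $w$, $\hat w$ and $w^*$ are within distance $\delta$ of each other. Also, $\lambda$ maximizes $G_t(w^*,\cdot,p)$ up to $\epsilon$. Multiplying one $\lambda_j$ by $1\pm\sqrt\epsilon$ shows that $|\tau_j-\lambda_j|\le\delta$ at $w^*$, and hence also at $\hat w$.

We now apply the proofs of Lemmas 2–4 at $(\hat w,\lambda)$, where the optimality condition for the weights holds exactly.

- In Lemma 2, an index with $\sigma_j^2<9/10$ has $\tau_j\le\frac9{10}\lambda_j$, so $\lambda_j\le\delta$. Thus (3.8) gives $\|\lambda\|\le B/10+\delta$, and both tests of step 1 are passed with room to spare.
- In Lemma 3, the scales computed from $w$, rounded down to rationals, are within $\delta$ of those obtained from $\hat w$. So the change in $\Psi$ falls short of the stated bound by at most $\delta$.
- In Lemma 4, the relations $\tau=\lambda$, $\langle\hat w,z\rangle\le0$ and $|\hat w_i|\le2p_i$ hold up to $\delta$. The quantities $|\rho_j|$, $|\Delta_i|$ and $1/p_i$ are at most $2^{\mathrm{poly}}$, and $\langle w',z\rangle\ge1$. So (3.9) and (3.10) hold up to $\delta$.

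Choose $\epsilon=2^{-\mathrm{poly}}$ so that the total loss between two mistakes is below $1/105-1/110$. Each mistake then still raises the potential by at least $1/110$. All mistake bounds hold with slightly larger constants, and the time per trial is polynomial. ∎
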